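# THE BEST POSSIBLE RATES OF CONVERGENCE TO SHARP FIXED POINTS OF EXTREMAL MAPPINGS

Claude

*Autonomous unpublished manuscript*

Symmetric convex–concave zero-sum games on a fixed convex body in $\mathbb R^n$ are considered, where one call reveals the whole payoff function against a chosen strategy. For a Lipschitz payoff with a sharp equilibrium, whose sharpness constant is less than the Lipschitz constant, the least worst-case error after $N$ calls is shown to be $N^{-(2/(n+1)+o(1))N}$ for deterministic methods and $N^{-(1+o(1))N}$ for randomized ones. For growth of order $1<\sigma<2$, under Antipin's Lipschitz type condition, the best order of convergence is $1/(\sigma-1)$. In neither class does any method always terminate.

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a convex compact set with non-empty interior. We seek a point

$$v^*\in\operatorname{Argmin}\{\Phi(w,v^*):w\in\Omega\},\tag{1.1}$$

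where $\Phi$ is continuous, convex in $w$ and antisymmetric: $\Phi(w,v)=-\Phi(v,w)$. These assumptions hold throughout. Such functions are exactly the payoffs of symmetric convex–concave zero-sum games, and they include the normalized functions of saddle problems [1, Section 2].

Antipin [1] classifies equilibria by a growth inequality. In the antisymmetric case, and imposed on all of $\Omega$, it reads

$$\Phi(w,v^*)\ge\gamma|w-v^*|^\sigma\qquad\forall w\in\Omega .\tag{1.2}$$

The equilibrium is *sharp* if $\sigma=1$. Theorem 1 of [1] asserts that the process

$$\bar u^k=\operatorname*{argmin}_{w\in\Omega}\{\tfrac12|w-v^k|^2+\alpha\Phi(w,v^k)\},\qquad v^{k+1}=\operatorname*{argmin}_{w\in\Omega}\{\tfrac12|w-v^k|^2+\alpha\Phi(w,\bar u^k)\}\tag{1.3}$$

reaches a sharp equilibrium in finitely many steps, provided that $\alpha<(\sqrt2L)^{-1}$ and

$$|\Phi(w,v)-\Phi(w',v)-\Phi(w,v')+\Phi(w',v')|\le L|w-w'|\,|v-v'|.\tag{1.4}$$

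The introduction of [1] also describes convergence as finite for all $\sigma<2$. We determine what can be achieved when either (1.4) or $\sigma=1$ is given up. There are accordingly two classes of problems.

* The class $\mathcal S$ is defined by (1.2) with $\sigma=1$ and the ordinary Lipschitz condition $|\Phi(w,v)-\Phi(w',v)|\le M|w-w'|$, where $M>\gamma>0$.
* The class $\mathcal P_\sigma$, $1<\sigma<2$, is defined by (1.2) and (1.4), where $\gamma,L>0$.

A *call* at $v\in\Omega$ returns the entire section $\Phi(\cdot,v)$. One call therefore suffices for a proximal step or for a *best response*, that is, a point of $\operatorname{Argmin}_\Omega\Phi(\cdot,v)$. A *method* is any rule that chooses $v^k\in\Omega$ from the sections at $v^0,\dots,v^{k-1}$. A randomized method also uses a random seed, and is assumed measurable. Only calls are counted.

For a given class, let $E_N$ be the infimum of the $\varepsilon$ for which some deterministic method ensures $|v^N-v^*|\le\varepsilon$ on every problem. Define $E_N^{\rm ran}$ likewise for randomized methods, with success probability at least $1/2$ on every problem. The letters $c,C$ denote positive constants that depend only on $\Omega$ (hence on $n$) and the parameters of the class. We prove that, for large $N$,

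$$\Big(\frac cN\Big)^{2N/(n+1)}\le E_N\le\Big(\frac CN\Big)^{2N/(n+1)}\qquad\text{on }\mathcal S,\tag{1.5}$$

$$\Big(\frac c{N\ln N}\Big)^{N}\le E_N^{\rm ran}\le\Big(\frac{C\ln^2N}{N}\Big)^{N}\qquad\text{on }\mathcal S,\tag{1.6}$$

$$e^{-Cp^N}\le E_N^{\rm ran}\le E_N\le e^{-cp^N},\quad p=\frac1{\sigma-1},\qquad\text{on }\mathcal P_\sigma .\tag{1.7}$$

Thus, without (1.4), finite convergence is lost for every method, but superlinear convergence survives with no smoothness at all. Near the solution the optimal deterministic rate (1.5) is attained by (1.3) itself, with any $\alpha>0$. Randomly perturbing the best responses removes the dimension from the exponent.

Finite termination of the implicit proximal method at a sharp solution is classical [2, 3], as is its superlinear order under power growth [4]. In our setting, however, an implicit step is itself an equilibrium problem. The explicit results for non-smooth problems known to us give at best geometric rates, by subgradient methods [5] or cutting planes [6]. Best responses converge geometrically in smooth strongly convex–concave games with weak coupling [7]. The lower bounds of [8, 9], the second of which covers proximal methods, use bilinear coupling in a dimension that grows with $N$. They say nothing about a fixed dimension.

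Several ideas below are borrowed. Lemma 4 is a quantitative form of the fact that the directional derivative of a saddle function splits into a sum [10, Theorem 35.6]. Building a problem in response to a method goes back to [11]. The exponent $(n+1)/2$ is that of the volume of a small cap, familiar from the approximation of convex bodies [12]. Superlinear rates are deduced from summable contraction factors as in the theory of quasi-Newton methods [13].

Below, $B$ is the closed unit ball, $B(x,r)=x+rB$ and $s_+=\max\{s,0\}$.

## 2. EQUILIBRIUM PROBLEMS WITH A CONCEALED SOLUTION

The functions of this section are constructed on $\mathbb R^n\times\mathbb R^n$ and then restricted to $\Omega\times\Omega$.

*1. Gluing*

Let $g_0\le g_1\le\dots$ be convex functions with $D_k=g_{k+1}-g_k\le\delta_k$ and $\sum\delta_k<\infty$, and put $g=\lim g_k$. Let

$$U_0\supset W_0\supset U_1\supset W_1\supset\dots,$$

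with $U_k$ closed and $W_k$ open, and let $\chi_k:\mathbb R^n\to[0,1]$ be continuous. Assume that

(a) $\chi_k=0$ outside $U_k$, $\chi_k=1$ on $W_k$, and the closed support of $D_k$ lies in $W_k$;

(b) $g_k-\tau\chi_k$ is convex for $0\le\tau\le\delta_k$.

Define

$$\Phi_k(w,v)=g_0(w)-g_0(v)+\sum_{j<k}\big[\chi_j(v)D_j(w)-\chi_j(w)D_j(v)\big],\qquad\Phi=\lim_k\Phi_k.\tag{2.1}$$

The convergence is uniform, so $\Phi$ is continuous and antisymmetric. By (a),

$$\Phi(\cdot,v)=\Phi_k(\cdot,v)\qquad\text{if }v\notin U_k.\tag{2.2}$$

A call outside $U_k$ thus reveals nothing about the later stages of the construction.

**Lemma 1.** *Under* (a) *and* (b), *every section $\Phi(\cdot,v)$ is convex. If the functions in* (b) *are 1-Lipschitz, so are the sections. If $v^*\in\bigcap U_k$, then $\Phi(w,v^*)\ge g(w)-g(v^*)$.*

**Proof.** Fix $v$, and put $\tau_j=D_j(v)$ and $F_k=g_k-\sum_{j<k}\tau_j\chi_j$. We show by induction that $F_k$ and $F_k-\tau_k\chi_k$ are convex, starting from $F_0=g_0$.

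The function $F_k-\tau_k\chi_k$ equals $F_k$ outside $U_k$. On the open set $W_{k-1}\supset U_k$, with $W_{-1}=\mathbb R^n$, it differs from $g_k-\tau_k\chi_k$ by a constant. It is therefore locally convex, and hence convex. Likewise $F_{k+1}$ equals $F_k-\tau_k\chi_k$ outside the support of $D_k$, and differs from $g_{k+1}$ by a constant on $W_k$. This completes the induction. The same local argument gives the Lipschitz bound.

If $v\in U_k\setminus U_{k+1}$, then

$$\Phi(\cdot,v)+g_0(v)=(1-\chi_k(v))(F_k-\tau_k\chi_k)+\chi_k(v)F_{k+1}.$$

The left-hand side is $g_0$ if $v\notin U_0$, and is $\lim F_k$ if $v\in\bigcap U_k$. This gives the first two assertions. The third follows from $\lim F_k\ge g-\sum\tau_j$ and $g_0(v)+\sum\tau_j=g(v)$. □

In both applications we fix a ball $B(x_{-1},2r_0)\subset\Omega$ with $0<r_0\le1$, and use centres $x_k$ and positive radii $r_k$ such that

$$|x_k-x_{k-1}|\le r_k,\qquad r_{k+1}\le r_k/14\qquad(k\ge0).\tag{2.3}$$

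The solution will be $v^*=\lim x_k\in\Omega$. Note that $|v^*-x_k|\le2r_{k+1}$.

*2. Sharp equilibria*

Dividing $\Phi$ by $M$, we may take $M=1$ and $\gamma<1$. Let $B=K_0\supset K_1\supset\dots\supset\gamma B$ be convex compact sets, with support functions $H_k$.

**Lemma 2.** *For any such sets and any sequences satisfying* (2.3), *there is a problem in $\mathcal S$ of the form* (2.1) *with solution $\lim x_k$. For given radii, $\Phi_k$ depends only on $x_0,\dots,x_k$ and $K_0,\dots,K_{k+1}$. Moreover,*

$$U_k\subset\{v:H_k(v-x_k)-H_{k+1}(v-x_k)\le14r_{k+1}\}.\tag{2.4}$$

**Proof.** Put $A_k=r_{k+1}$, $a_0=0$, $a_{k+1}=a_k+8A_k$, and

$$P_k(w)=H_k(w-x_k)+a_k,\qquad Q_k(w)=H_{k+1}(w-x_k)+a_k\le P_k(w).$$

Starting from $g_{-1}=-\infty$, define

$$\hat g_k=\max\{g_{k-1},P_k\},\qquad s_k=\frac{\hat g_k-Q_k}{A_k}\ge0,\qquad g_k=\hat g_k+\frac{A_k}2(14-s_k)_+,$$

$$\chi_k=\min\{1,(14-s_k)_+/6\},\qquad U_k=\{s_k\le14\},\qquad W_k=\{s_k<8\},\qquad\delta_k=3A_k.$$

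Inclusion (2.4) follows from $\hat g_k\ge P_k$.

For $0\le\lambda\le3$ we have $g_k-\lambda A_k\chi_k=\hat g_k+A_k\theta(s_k)$, where $\theta$ is continuous and piecewise linear with successive slopes $-\frac12$, $-\frac12+\frac\lambda6$ and $0$. Since $\theta$ is convex, $g_k-\lambda A_k\chi_k$ is a maximum of functions $(1-\mu)\hat g_k+\mu Q_k+\text{const}$ with $0\le\mu\le\frac12$. By induction on $k$ it is convex and 1-Lipschitz. This gives (b).

Next, $P_{k+1}\le Q_k+9A_k$ by (2.3), while $g_k\ge Q_k+A_k(7+s_k/2)$. Hence

$$P_{k+1}+14A_{k+1}\le g_k+A_k(3-s_k/2).\tag{2.5}$$

Since

$$g_{k+1}=\max\{\hat g_{k+1},\tfrac12(\hat g_{k+1}+Q_{k+1}+14A_{k+1})\}\le\max\{g_k,P_{k+1}+14A_{k+1}\},$$

we obtain $0\le D_k\le A_k(3-s_k/2)_+$. So $D_k\le\delta_k$, and the support of $D_k$ lies in $\{s_k\le6\}\subset W_k$. On $U_{k+1}$ we have $g_k\le\hat g_{k+1}\le P_{k+1}+14A_{k+1}$, so (2.5) gives $s_k\le6$ there. Thus the sets are nested and (a) holds.

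Finally, $\hat g_k(x_k)=a_k$ for all $k$. This is clear for $k=0$. If it holds for $k$, then $g_k(x_k)=a_k+7A_k$, so $g_k(x_{k+1})\le a_{k+1}=P_{k+1}(x_{k+1})$, which proves it for $k+1$. Consequently $x_k\in U_k$, $v^*\in\bigcap U_k$ and $g(v^*)=\lim a_k$. Passing to the limit in $g(w)\ge P_k(w)\ge\gamma|w-x_k|+a_k$ and using Lemma 1 gives (1.2) with $\sigma=1$. □

*3. Random centres*

Fix a unit vector $e$ and positive integers $m_k$. Put

$$x_k=x_{k-1}+\frac{i_k}{m_k}r_ke,\qquad\rho_k=\frac{r_k}{3m_k},\tag{2.6}$$

where the $i_k$ are independent and uniform on $\{1,\dots,m_k\}$.

**Lemma 3.** *Let the centres be given by* (2.6). *Suppose that $\Phi_k$ depends only on $i_0,\dots,i_k$, that $U_k\subset B(x_k,\rho_k)$, and that $r_{k+1}\le\rho_k/4$. Then, for every randomized method and all integers $N,J\ge0$,*

$$\mathsf P\{|v^N-v^*|\le\rho_{N+J}/2\}\le\frac1{J+1}\sum_{k=0}^{N+J}\frac1{m_k}.\tag{2.7}$$

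*If $\sum1/m_k<\infty$, then almost surely $v^N\ne v^*$ for all $N$.*

**Proof.** Fix the seed and disclose the indices one at a time. Suppose that a call at $v$ awaits its answer and $i_k$ is the next index. If $v\in B(x_k,\rho_k)$, record a *hit* and go on to the next index. Otherwise record a *miss* and answer the call. By (2.2), this answer is determined by the indices already disclosed.

The point tested against $i_k$ is therefore determined by $i_0,\dots,i_{k-1}$. The $m_k$ possible balls $B(x_k,\rho_k)$ are disjoint, so a hit has probability at most $1/m_k$. By Markov's inequality, the right-hand side of (2.7) bounds the probability of more than $J$ hits among the indices $0,\dots,N+J$.

In the opposite case there are at least $N+1$ misses, so $|v^N-x_k|>\rho_k$ for some $k\le N+J$. Then $|v^N-v^*|>\rho_k-2r_{k+1}\ge\rho_{N+J}/2$. The last assertion follows on letting $J\to\infty$. □

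The probability here is over both the indices and the seed. By Fubini's theorem, each conclusion also holds for some fixed choice of indices, with probability over the seed alone.

## 3. BASIC INEQUALITIES FOR THE EXTREMAL MAPPING

In this section $\Phi\in\mathcal S$. In the analysis of all upper bounds we place the origin at $v^*$. Put

$$f(x)=\min_{z\in\Omega}\{\Phi(z,0)+M|x-z|\},\qquad t=\frac{4M}\gamma,\qquad d(x)=\frac{f(tx)}t-f(x).$$

The function $f$ is convex on $\mathbb R^n$, is $M$-Lipschitz and non-negative, and equals $\Phi(\cdot,0)$ on $\Omega$. Since $f(0)=0$, we have $d\ge0$. As $r\downarrow0$, the $M$-Lipschitz functions $f(r\,\cdot)/r$ decrease, and so converge uniformly on $B$. Hence

$$d(x)=o(|x|)\qquad\text{as }x\to0.\tag{3.1}$$

**Lemma 4.** *For all $w,v\in\Omega$ we have $\Phi(w,v)-\Phi(0,v)\ge\frac\gamma2|w|-d(v)$.*

**Proof.** Let $z$ attain the minimum defining $f(tv)$. By antisymmetry, $\Phi(w,\cdot)$ is concave and $M$-Lipschitz, and $\Phi(w,z)\ge-\Phi(z,0)-M|w|$. Therefore

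$$\begin{aligned}\Phi(w,v)&\ge\Phi(w,z/t)-\tfrac Mt|tv-z|\\&\ge(1-\tfrac1t)\Phi(w,0)+\tfrac1t\Phi(w,z)-\tfrac Mt|tv-z|\\&\ge\Big(\gamma-\frac{\gamma+M}t\Big)|w|-\frac{f(tv)}t.\end{aligned}$$

It remains to add $-\Phi(0,v)=f(v)$. □

In particular, every best response $w$ to $v$ satisfies

$$|w|\le2d(v)/\gamma.\tag{3.2}$$

Antisymmetry matters here. The function $|w+v|$ satisfies the sharpness condition of [1], but its best response is $-v$.

If instead $w$ minimizes $\frac12|w-a|^2+\alpha\Phi(w,v)$ on $\Omega$, comparison with the point $0$ gives $\Phi(w,v)-\Phi(0,v)\le|a||w|/\alpha$. Hence

$$|w|\le4d(v)/\gamma\qquad\text{if }|a|\le\alpha\gamma/4.\tag{3.3}$$

The next lemma shows that $d$ cannot be large at many scales.

**Lemma 5.** *Let $b>0$. Suppose that positive numbers $r_k$ and points $u^k$, finite or infinite in number, satisfy $r_{k+1}\le r_k/2$, $|u^k|\le r_k$ and $d(u^k)\ge br_{k+1}$. Then*

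$$\sum_k(r_{k+1}/r_k)^{(n+1)/2}\le C_0,\qquad r_k\le r_0(C_0/k)^{2k/(n+1)}\quad(k\ge1),\tag{3.4}$$

*where $C_0$ depends only on $n,M,\gamma,b$.*

**Proof.** For $a>0$ put

$$K(a)=\{\xi:\langle\xi,x\rangle\le f(x)+a\ \ \forall x\},\qquad V(a)=\operatorname{vol}(K(a)+B).$$

The sets $K(a)$ increase with $a$ and lie in $MB$, so $V$ is non-decreasing and bounded.

Let $q_k=r_{k+1}/r_k$ and $\xi\in\partial f(tu^k)$. The subgradient inequality gives $\xi\in K(Mtr_k)$ and $\langle\xi,u^k\rangle\ge f(tu^k)/t$. On the other hand, every $\eta\in K(br_{k+1}/2)$ satisfies $\langle\eta,u^k\rangle\le f(u^k)+br_{k+1}/2$. Thus

$$\langle\xi-\eta,u^k/|u^k|\rangle\ge bq_k/2.$$

The interior of a cap of height $\min\{1,bq_k/2\}$ of the ball $\xi+B$ therefore lies outside $K(br_{k+1}/2)+B$. Consequently

$$V(Mtr_k)-V(br_{k+1}/2)\ge c(n,b)\,q_k^{(n+1)/2}.$$

Choose $j\ge1$ with $2^{j-1}>2Mt/b$. The intervals $[br_{k+1}/2,Mtr_k]$ are disjoint within each residue class of $k$ modulo $j$. Summing over each class gives the first bound. The second follows from the inequality between the arithmetic and geometric means. □

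We need two further tools. First, a call at $v$ yields the number $G(v)=-\min_w\Phi(w,v)$, which measures the error:

$$\gamma|v|\le G(v)\le M|v|.\tag{3.5}$$

The lower bound follows by taking $w=0$, and the upper bound from $\Phi(w,v)\ge\Phi(w,0)-M|v|$.

Second, given $y_0\in\Omega$ and $r\ge|y_0|$, a point of norm at most $r/2$ can be found with $m=\lceil4M^2/\gamma^2\rceil$ calls. Let $y_{i+1}$ minimize $\frac12|w-y_i|^2+\alpha\Phi(w,y_i)$ on $\Omega$, where $\alpha=r/(M\sqrt m)$. Strong convexity and $\Phi(y_i,y_i)=0$ give

$$|y_{i+1}|^2\le|y_i|^2-|y_{i+1}-y_i|^2+2\alpha[\Phi(0,y_i)-\Phi(y_{i+1},y_i)]\le|y_i|^2-2\alpha\gamma|y_i|+\alpha^2M^2.$$

Summation shows that the mean of $y_0,\dots,y_{m-1}$ has norm at most $Mr/(\gamma\sqrt m)\le r/2$. We call this standard procedure a *halving*.

## 4. DETERMINISTIC CONVERGENCE TO SHARP EQUILIBRIUM

**Theorem 1.** *On the class $\mathcal S$ we have $E_N\le(C/N)^{2N/(n+1)}$.*

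*Furthermore, let $\Phi\in\mathcal S$ and $\alpha>0$. There is a neighbourhood of $v^*$, depending on $\Phi$ and $\alpha$, from which both the iteration of best responses and the process* (1.3) *have error at most $(C/N)^{2N/(n+1)}|v^0-v^*|$ after $N$ calls.*

**Proof.** Take any $u^0\in\Omega$ and put $r_0=\operatorname{diam}\Omega$. Given $u^k$ with $|u^k|\le r_k$, find a best response $w^k$ to it, make a call at $w^k$, and put

$$r_{k+1}=\min\{r_k/2,\ G(w^k)/\gamma\}.$$

If $G(w^k)/\gamma\le r_k/2$, set $u^{k+1}=w^k$. Otherwise obtain $u^{k+1}$ from $u^k$ by a halving, and make a call there. In both cases $|u^{k+1}|\le r_{k+1}$. If $r_{k+1}=0$, the solution has been found.

By (3.2) and (3.5),

$$d(u^k)\ge\frac{\gamma}{2M}G(w^k)\ge\frac{\gamma^2}{2M}r_{k+1},$$

so Lemma 5 applies. Each halving contributes $2^{-(n+1)/2}$ to the sum in (3.4), so there are at most $C$ halvings. Every other step costs one call. Hence $u^k$ is available after $k+C$ calls, and (3.4) gives the first assertion. The shift of the index costs a fixed power of $N$, which is absorbed in $C^N$.

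For the second assertion, let $u^0,u^1,\dots$ be the successive points of call. For (1.3) these are $v^0,\bar u^0,v^1,\bar u^1,\dots$. By (3.1) we can require that $|u^0|\le\alpha\gamma/4$ and that $d(x)\le\gamma|x|/8$ for $|x|\le|u^0|$. Then (3.2) and (3.3) give, inductively,

$$|u^{k+1}|\le4d(u^k)/\gamma\le|u^k|/2.$$

Apply Lemma 5 with $r_k=|u^k|$, for as long as these numbers are positive. □

The summability condition in (3.4) turns out to be, up to a constant, the only restriction on how slow convergence can be made.

**Theorem 2.** *There is $c_0=c_0(n,\gamma/M)>0$ with the following property. Let $r_0$ be as in Section 2, and let positive numbers $r_k$ satisfy*

$$\sum_{k\ge0}(r_{k+1}/r_k)^{(n+1)/2}\le c_0.\tag{4.1}$$

*Then for every deterministic method there is a problem in $\mathcal S$ on which $|v^k-v^*|\ge r_k/10$ for all $k$. In particular, $E_N\ge(c/N)^{2N/(n+1)}$.*

**Proof.** Let $M=1$ and $q_k=r_{k+1}/r_k$. For small $c_0$ we have $q_k\le1/14$. We choose the data of Lemma 2 while the method runs. Suppose that $x_{k-1}$ and $K_k$ have been chosen and that the method makes a call at $v^k$.

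Put $z_0=(v^k-x_{k-1})/r_k$, and take $z_1$ with $|z_1-z_0|\le\frac12$ and $|z_1|\ge\frac12$. Let $z$ maximize $H_k(z)-4|z-z_1|^2$ over $\mathbb R^n$. Since $H_k$ is 1-Lipschitz, $|z-z_1|\le\frac14$. Thus $|z|\ge\frac14$ and $|z-z_0|\le1$. With $\xi_0=8(z-z_1)$, maximality gives

$$H_k(z+y)\le H_k(z)+\langle\xi_0,y\rangle+4|y|^2\qquad\forall y.\tag{4.2}$$

Set

$$x_k=v^k-r_kz,\qquad K_{k+1}=\{\xi\in K_k:\langle\xi,z\rangle\le H_k(z)-15q_k\}.$$

Then (2.3) holds.

We check that $K_{k+1}\supset\gamma B$. If $\xi\in K_k\setminus K_{k+1}$, then (4.2) and $\langle\xi,z+y\rangle\le H_k(z+y)$ imply

$$\langle\xi-\xi_0,y\rangle\le15q_k+4|y|^2.$$

Taking $y=(\xi-\xi_0)/8$ gives $|\xi-\xi_0|^2\le240q_k$. The removed set also lies in a slab of width $15q_k/|z|\le60q_k$. Its volume is therefore at most $C(n)q_k^{(n+1)/2}$, and

$$\operatorname{vol}(B\setminus K_{k+1})\le C(n)c_0.$$

Choose $c_0$ so that this is less than the volume of the cap $\{\xi\in B:\xi_1>\gamma\}$. By separation, a closed convex subset of $B$ that misses a point of $\gamma B$ misses a cap at least that large. Hence $K_{k+1}\supset\gamma B$.

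By construction, $H_k(v^k-x_k)-H_{k+1}(v^k-x_k)\ge15r_{k+1}$, so $v^k\notin U_k$ by (2.4). Answer the call with $\Phi_k(\cdot,v^k)$. By (2.2), this is the true section of the final function $\Phi$, whatever is chosen later. On the resulting problem the method therefore generates exactly the points $v^k$, and

$$|v^k-v^*|\ge r_k|z|-2r_{k+1}\ge r_k(\tfrac14-\tfrac17)\ge r_k/10.$$

For the last assertion, take $q_k=(c_0/(2N))^{2/(n+1)}$ for $k<N$, and the remaining $q_k$ small enough for (4.1). □

## 5. RANDOMIZED CONVERGENCE TO SHARP EQUILIBRIUM

In Theorem 2 the sets $K_k$ are cut only in the directions from which the calls are made. Against random directions the mean value of $d$ is what matters, and it obeys a stronger bound than (3.4).

**Theorem 3.** *On the class $\mathcal S$, the estimates* (1.6) *hold for all sufficiently large $N$. Moreover, for every randomized method there is a problem in $\mathcal S$ on which, almost surely, $v^k\ne v^*$ for all $k$.*

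**Proof.** *Upper bound.* Put $q=N^{-1}\ln^2N$ and $r_j=q^j\operatorname{diam}\Omega$, with $N$ so large that $q\le1/t$. Take any $w^0\in\Omega$. Stage $j=0,1,\dots$ of the method is as follows.

1. Draw $u$ uniformly from $\Omega\cap B(w^j,r_j)$ and make a call there. If $G(u)\le2Mr_j$, accept it as $u^j$.
2. Otherwise the stage *fails*. Apply halvings to $u^{j-1}$ until a point $y$ with $|y|\le r_j$ is guaranteed. Draw $u^j$ uniformly from $\Omega\cap B(y,r_j)$ and make a call there.
3. Let $w^{j+1}$ be a best response to $u^j$.

By (3.5), a failure implies $|w^j|>r_j$, so stage 0 does not fail. In every case $|u^j|\le tr_j$. A stage thus costs one call, with at most $C\ln N$ extra calls if it fails.

For $a\in\Omega$, the set $\Omega\cap B(a,r_j)$ contains $a+q^j(\Omega-a)$. Each of the two possible draws therefore has density at most $Cr_j^{-n}$, and so does $u^j$.

Let $\mu(\rho)$ be the mean of $f(\rho x)/\rho$ over $x\in B$. This function is non-decreasing, with values in $[0,M]$, and the mean of $d$ over $\rho B$ is $\rho[\mu(t\rho)-\mu(\rho)]$. Since $d\ge0$ and $|u^j|\le tr_j$,

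$$\sum_j\frac{\mathsf E\,d(u^j)}{r_j}\le C\sum_j[\mu(t^2r_j)-\mu(tr_j)]\le CM,\tag{5.1}$$

because the intervals $(tr_j,t^2r_j)$ are disjoint.

By (3.2), a failure at stage $j+1$ implies $d(u^j)>\gamma qr_j/2$. By (5.1) and Markov's inequality, the expected total number of failures is at most $C/q$. With probability at least $1/2$, all failures together therefore cost at most $C\ln N/q=CN/\ln N$ calls. On this event, the last point $u^j$ obtained within $N$ calls has $j\ge N-CN/\ln N$. Taking it as the output and using $q^{-1}\le N$, we get $|u^j|\le tr_j\le(Cq)^N$.

*Lower bound.* Let $M=1$, and take $\omega_k>0$ with $\sum\omega_k\le1-\gamma$. Apply Lemma 2 with the random centres (2.6) and

$$K_k=\Big(1-\sum_{j<k}\omega_j\Big)B,\qquad r_{k+1}=\frac{\omega_k\rho_k}{14}.$$

Then (2.4) becomes $U_k\subset B(x_k,\rho_k)$, so Lemma 3 applies. The choice $m_k=2^k$ proves the last assertion of the theorem.

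Now take $m_k=m=\lceil\ln N\rceil$, $J=\lceil10N/m\rceil$, and $\omega_k=(1-\gamma)/(4N)$ for $k<2N$. For large $N$ we have $N+J<2N$, so the probability in (2.7) is at most $1/5$. Since $J\ln(Nm)=O(N)$,

$$E_N^{\rm ran}\ge\frac{\rho_{N+J}}2=\frac{r_0}{6m}\Big(\frac{1-\gamma}{168Nm}\Big)^{N+J}\ge\Big(\frac c{N\ln N}\Big)^N.\qquad\square$$

## 6. CONVERGENCE TO EQUILIBRIUM WITH $1<\sigma<2$

The function $|w-v^*|^\sigma-|v-v^*|^\sigma$ shows that proximal steps need not terminate for these $\sigma$. In that example, however, a single section exposes the solution. The next theorem excludes termination for all methods.

**Theorem 4.** *Let $1<\sigma<2$ and $p=1/(\sigma-1)$. On the class $\mathcal P_\sigma$, the estimates* (1.7) *hold for all sufficiently large $N$. Moreover, for every randomized method there is a problem in $\mathcal P_\sigma$ on which, almost surely, $v^k\ne v^*$ for all $k$.*

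**Proof.** *Upper bound.* If $w$ is a best response to $v$, then (1.2) and (1.4) give

$$\gamma|w|^\sigma\le\Phi(w,0)\le\Phi(w,v)-\Phi(0,v)+L|w||v|\le L|w||v|.$$

With $r_*=(\gamma/L)^{1/(2-\sigma)}$, this reads $|w|/r_*\le(|v|/r_*)^p$. It therefore suffices to reach $|v|\le r_*/2$ in $C$ calls.

For the process (1.3) with $\alpha=1/(2L)$, inequality (4.2) of [1] gives

$$|v^{k+1}|^2+2\alpha\Phi(\bar u^k,0)\le|v^k|^2.$$

Hence $\sum|\bar u^k|^\sigma\le L(\operatorname{diam}\Omega)^2/\gamma$. The mean of the first $C$ points $\bar u^k$ thus has norm at most $r_*/2$.

*Lower bound.* Let $\varphi(s)=s^\sigma$ for $0\le s\le1$ and $\varphi(s)=1+\sigma(s-1)$ for $s\ge1$. For $y\in B$ define the convex function

$$\psi_y(x)=\max\{|x|^\sigma,\ \varphi(|x-y|)+5\}.$$

It equals $|x-y|^\sigma+5$ on $B(y,1)$. Since $\varphi$ grows only linearly, there are $T\ge2$ and $0<c_1\le1$, depending only on $\sigma$, such that

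$$\psi_y(x)=|x|^\sigma\ \ \text{for }|x|\ge T,\qquad\psi_y(x)\ge5+c_1|x-y|^\sigma\ \ \text{for all }x.\tag{6.1}$$

The difference $\psi_y(x)-|x|^\sigma$ is non-negative, bounded and Lipschitz, uniformly in $y$.

Use the centres (2.6) with $m_k=2^{k+3}$ and $r_{k+1}=\eta\rho_k^p\le\eta\rho_k$, where $\eta>0$ is small. Put $g_0(w)=|w-x_0|^\sigma$ and $g_{k+1}=g_k+D_k$, where

$$D_k(w)=r_{k+1}^\sigma\big(\psi_y(x)-|x|^\sigma\big),\qquad x=\frac{w-x_k}{r_{k+1}},\quad y=\frac{x_{k+1}-x_k}{r_{k+1}}.$$

Let $U_k=B(x_k,\rho_k)$, and let $W_k$ be the interior of $B(x_k,\rho_k/2)$. Put $\chi_k(w)=\chi((w-x_k)/\rho_k)$, where $\chi:\mathbb R^n\to[0,1]$ is a fixed smooth function equal to 1 on $\frac12B$ and to 0 outside $B$.

For small $\eta$, conditions (2.3) and (a) hold, the sets are nested, and we can take $\delta_k=Cr_{k+1}^\sigma$. By induction, $g_k$ is locally convex, hence convex, and

$$g_k(w)=|w-x_k|^\sigma+a_k\ \ \text{on }B(x_k,r_k),\qquad a_k=5\sum_{j=1}^kr_j^\sigma .$$

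The derivatives of $\chi_k$ vanish outside the annulus $U_k\setminus W_k$. On this annulus $\nabla^2g_k\ge\sigma(\sigma-1)\rho_k^{\sigma-2}I$, whereas $\delta_k\|\nabla^2\chi_k\|\le C\eta^\sigma\rho_k^{\sigma-2}$. So (b) holds for small $\eta$, and Lemma 1 applies.

We verify (1.2). Given $w\ne v^*$, let $k$ be the first index with $|w-x_k|>r_k$. By (6.1), or directly if $k=0$,

$$g(w)\ge g_k(w)\ge a_k+c_1|w-x_k|^\sigma.$$

Also $g(v^*)=\lim a_j\le a_k+10\eta^\sigma r_k^\sigma$ and $|w-v^*|\le2|w-x_k|$. For small $\eta$, Lemma 1 therefore gives $\Phi(w,v^*)\ge(c_1/8)|w-v^*|^\sigma$.

We verify (1.4). The annuli $U_k\setminus W_k$ are disjoint. Hence every partial sum of $\sum_k\chi_k(v)[D_k(w)-D_k(w')]$ has a gradient in $v$ of norm at most

$$C\sup_k\frac{r_{k+1}^{\sigma-1}}{\rho_k}\,|w-w'|=C\eta^{\sigma-1}|w-w'|,$$

with $C$ independent of $\eta$. By (2.1), inequality (1.4) holds with the constant $2C\eta^{\sigma-1}$. Multiplying $\Phi$ by $8\gamma/c_1$ and fixing $\eta$ small enough, we obtain a problem in $\mathcal P_\sigma$.

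Since $\sum1/m_k=1/4$, Lemma 3 gives the assertion on non-termination and, with $J=0$, the bound $E_N^{\rm ran}\ge\rho_N/2$. Finally,

$$\ln(1/\rho_{k+1})=p\ln(1/\rho_k)+\ln(3m_{k+1}/\eta).$$

The last term is $O(k+1)$ and $p>1$, so $\ln(1/\rho_N)\le Cp^N$. □

In terms of the accuracy $\varepsilon\to0$, the least number of calls on $\mathcal S$ is

$$\Big(\frac{n+1}2+o(1)\Big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad\text{and}\qquad(1+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

for deterministic and randomized methods respectively. On $\mathcal P_\sigma$ it is $\ln\ln(1/\varepsilon)/\ln p+O(1)$ for both. The upper bounds cover normalized functions of saddle problems, with $n$ the total dimension of the two players. The lower bounds concern the full antisymmetric classes, and we do not claim that the factor $(n+1)/2$ is exact for normalized functions alone.
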